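# Reputation Concerns and Lobbying When the Expert Can Err

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a politician's reputation concern still discipline a lobbyist when even a high-ability politician can be wrong? Li (2022) shows that it does when she knows the state. I give her an arbitrary inconclusive signal, keep the low-ability politician uninformed, and consider a lobbyist known to want the action that the prior disfavors. I study equilibria in which a politician who knew the state would strictly prefer the correct action, ties go to the lobbyist, and an unexpected refusal is credited to high ability. Let $\tau$ be the probability of high ability. The worst-case increase in the probability of a mistake caused by reputation concerns is exactly $0$ for $\tau\le 1/2$, $2-1/\tau$ for $1/2<\tau\le(\sqrt5-1)/2$, and $1$ for larger $\tau$, whether or not decision consequences are public. Moreover, for $\tau\le1/2$ and a reputation weight below $1/(1-\tau)$, Li's ranking of transparency designs is reversed for every such signal: each equilibrium with hidden consequences is strictly worse than one with public consequences.

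> *"To err is human."*
> Alexander Pope, 1711

## 1 Introduction

A politician who turns down a lobbyist appears to know something. Li (2022) builds a case for reputation concerns on this observation. In his model, a high-ability politician knows the state and ignores the lobbyist, while a low-ability politician follows him. Refusal therefore signals ability, and a lobbyist with a known preference must offer better evidence to overcome its appeal. Li also finds that hiding the consequence of the decision strengthens this discipline.

Both conclusions are derived for an expert who cannot be persuaded. If she can be, the lobbyist must choose whom to persuade. He may address experts whose own evidence already favors him, and then compliance becomes the sign of ability. This article asks how far Li's results extend to such experts, and how much can be lost where they fail.

I keep Li's players, payoffs, and timing, but let the expert observe any signal that never fully reveals the state. The lobbyist is known to want the action that is less likely to be correct. All results concern the equilibria specified in Section 2, which exclude a reputational taste for mistakes, break ties for the lobbyist, and credit unexpected refusals to the expert.

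The main result gives the exact worst-case harm from reputation concerns as a function of the share $\tau$ of experts. Harm is the increase in the probability of a wrong decision. The worst case is taken over signals, priors, intensities of the concern, and equilibria. If $\tau\le1/2$, there is never any harm. Above $1/2$, the worst case is $2-1/\tau$, until $\tau$ reaches the reciprocal of the golden ratio, about $0.618$. There it jumps from about $0.382$ to $1$. Beyond this point, reputation concerns can turn a politician who is almost always right into one who is almost always wrong.

Equilibrium selection is only a partial remedy. If $\tau\le2/3$, a harmless equilibrium also exists, provided that consequences are hidden or the reputation weight $\theta$ is below $1/(1-\tau)$. For every $\tau>2/3$, there are examples with nearly perfect experts whose unique equilibrium is harmful. For $\tau\ge4/5$ and hidden consequences, the harm can be nearly total in every equilibrium.

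The case for hiding consequences does not extend even where reputation concerns are helpful. If $\tau\le1/2$ and $\theta<1/(1-\tau)$, each equilibrium with hidden consequences is strictly worse than one with public consequences, however accurate the expert is. The reason is that only an expert ever refuses the lobbyist by mistake, so a publicly mistaken refusal proves her ability.

Section 2 presents the model, and Section 3 shows when reputation concerns help. Section 4 derives the worst-case harm. Section 5 compares the transparency designs. Section 6 discusses the assumptions, and Section 7 concludes. Proofs are in Appendix A.

**Literature Review.** The closest work is Li (2022), whose Propositions 1 and 4 are the two results examined here. His conclusion reports an online extension in which the benefit survives if the politician has a sufficiently precise signal of her ability. I instead vary her information about the state, with no lower bound on its precision. Salas (2019) studies public persuasion of a career-concerned politician who does not know her ability. Minaudier (2022) and Zerbini (2026) study other aspects of transparency in lobbying. To my knowledge, the thresholds, the worst-case formula, and the reversal below are new.

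That contrarian choices can signal ability is the anti-herding idea of Levy (2004). Prat (2005) shows the value of revealing consequences when information is exogenous, and Fox and Van Weelden (2012) show its limits. Section 5 reaches Prat's ranking through the lobbyist's response.

For fixed reputations, the lobbyist solves a persuasion problem (Kamenica and Gentzkow, 2011) with a privately informed receiver (Kolotilin, 2018; Guo and Shmaya, 2019). Curello and Sinander (2026) give general comparative statics for persuasion; the instance needed here follows from a standard revealed-preference argument. The worst case involves choosing a distribution with a fixed mean against a best-responding price setter, as in Roesler and Szentes (2017). The additional difficulty here is that the receiver's payoffs are determined in equilibrium.

## 2 Baseline Model

The state is $\omega\in\{A,B\}$, with $\mu_0:=\mathbf P(A)\in(0,1/2)$ and prior odds $k:=\mu_0/(1-\mu_0)$. The politician (she) takes action $a$ or $b$, which are correct in $A$ and $B$, respectively. The lobbyist (he) is known to maximize the probability of $a$.

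Independently of the state, the politician is an *expert* with probability $\tau\in(0,1)$ and has low ability otherwise. Only she knows which. Write
$$\rho:=\frac{1-\tau}{\tau}.$$
The expert privately observes a signal whose likelihood ratio in favor of $A$ is $\lambda\in(0,\infty)$. Its law is $F$ in state $B$ and $\lambda\,dF$ in state $A$, where $F$ is any nondegenerate distribution on $(0,\infty)$ with mean one. The low-ability politician has no signal, so her likelihood ratio is $1$. Li's expert is the limiting case $\lambda\in\{0,\infty\}$.

The lobbyist commits to an experiment $\sigma$ with finitely many messages, conditionally independent of the politician's ability and signal given the state. The politician sees the experiment and the message, and then acts. Her payoff is
$$\mathbf 1\{\text{the action is correct}\}+\theta r,$$
where $\theta>0$ and $r$ is the public's posterior that she is an expert.

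The public sees neither the experiment nor the message. Under design **T**, it sees the action and its consequence, and hence the state. Under design **N**, it sees only the action. Define the *reputation gaps*
$$\Delta_\omega:=r(b,\omega)-r(a,\omega).$$
Under N, both equal $\Delta:=r(b)-r(a)$. The gain from acting correctly is $1-\theta\Delta_A$ in state $A$ and $1+\theta\Delta_B$ in state $B$.

An *equilibrium* is a Perfect Bayesian Equilibrium with three properties.

- **(R1)** Both gains are strictly positive.
- **(R2)** An indifferent politician takes $a$.
- **(R3)** An off-path public observation involving $b$ is attributed to the expert.

Property (R1) is a strict version of Li's requirement that a politician who knows the state acts correctly, and (R2) is the usual convention in persuasion. Property (R3) reflects that only the expert can have private evidence against $a$. It has no force if the support of $F$ reaches down to $0$, as with Gaussian signals. The harmful equilibria constructed below have no off-path public observations.

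The *loss* $L$ is the probability of a wrong action. A *benchmark equilibrium* is an equilibrium with $\theta=0$, and $L_0$ denotes its loss. One exists because, by (R2), the lobbyist's payoff is upper semicontinuous in the posterior (Kamenica and Gentzkow, 2011). Since the politician could always take $b$, we have $L_0\le\mu_0$.

One outcome *improves on* another if its experiment Blackwell dominates the other's and mistakes are weakly less likely in each state. The improvement is *strict* if the loss is strictly lower.

## 3 Basic Results

This section reduces the game to two objects: the politician's standard of proof and the lobbyist's choice of whom to persuade.

By (R1) and (R2), the politician takes $a$ exactly when her posterior odds on $A$ reach the *standard* $c:=(1+\theta\Delta_B)/(1-\theta\Delta_A)$. Equivalently,
$$c-1=\theta(c\Delta_A+\Delta_B).\tag{1}$$
The lobbyist takes $c$ as given because the public does not observe his experiment.

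After a message that reveals $B$, everyone takes $b$. Any other message $s$ persuades exactly the politicians whose likelihood ratio is at least its *target*
$$t=\frac{c\,\sigma(s|B)}{k\,\sigma(s|A)}.$$
Let $\nu$ be the distribution of the target in state $A$. In state $B$, target $t$ has probability $(k/c)\,t\,\nu(t)$, and the remaining probability goes to messages that reveal $B$. Hence, up to equivalence, experiments are the finitely supported distributions $\nu$ on $[0,\infty)$ satisfying
$$\mathbf E_\nu[t]\le c/k.\tag{2}$$
The point mass at $t$ is denoted by $\delta_t$.

The expert's probabilities of being persuaded in states $A$ and $B$ are
$$x(t):=\int_{\lambda\ge t}\lambda\,dF,\qquad y(t):=\int_{\lambda\ge t}dF.$$
They satisfy $x(t)\ge ty(t)$ and $1-x(t)\le t[1-y(t)]$, and therefore $x\ge y$. Put
$$X(t):=\tau x(t)+(1-\tau)\mathbf 1_{t\le1},\qquad Y(t):=t\,[\tau y(t)+(1-\tau)\mathbf 1_{t\le1}],\qquad v_c:=X+Y/c.$$
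The probabilities of action $a$ in each state and overall are
$$P_A=\mathbf E_\nu[X],\qquad P_B=\frac kc\,\mathbf E_\nu[Y],\qquad P=\mu_0\mathbf E_\nu[v_c],$$
and $L=\mu_0(1-P_A)+(1-\mu_0)P_B$. Call $\nu$ *optimal at* $c$ if it maximizes $\mathbf E_\nu[v_c]$ subject to (2).

An equilibrium is thus a pair $(c,\nu)$ such that $\nu$ is optimal at $c$ and the induced gaps satisfy (R1) and (1). Given (1) and $c>0$, the two gains have the same sign, so (R1) need only be checked for one of them.

**Lemma 1.** *Let $\nu$ be optimal at $c>0$.*

*(i) Action $a$ has positive probability in each state.*

*(ii) Every target $t>1$ in the support satisfies $(t-1)y(t)\ge\rho(1+c)$. Such a target can be used only if $\rho(1+c)<1$.*

*(iii) If no target exceeds $1$, both gaps are nonnegative under either design.*

A target above $1$ gives up the low-ability politician in exchange for persuading favorably informed experts with weaker evidence. Part (ii) says that this pays only if experts are numerous. Otherwise, the low-ability politician complies at least as often as the expert, and refusal carries the better reputation.

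**Lemma 2.** *Let $\tau\le2/3$ and $c\ge1$. The set $M(c):=\arg\max_{t\ge0}v_c(t)$ is a nonempty compact subset of $(0,1]$, and the optimal experiments are those supported on it. If $c'>c$, then $\max M(c')\le\min M(c)$, and every optimal experiment at $c'$ yields a strict improvement on every optimal experiment at $c$.*

A higher standard distorts the politician's use of information, but the lobbyist's response more than compensates. Call an equilibrium *skeptical* if $c\ge1$. Call $\theta$ *admissible* if the design is N, or if the design is T and $\theta(1-\tau)<1$.

**Proposition 1.** *Let $\tau\le2/3$. For every $F$ and either design:*

*(i) All skeptical equilibria have the same standard, and each improves on every benchmark equilibrium.*

*(ii) A skeptical equilibrium exists for every admissible $\theta$. If $\theta<\theta'$ are admissible, each skeptical equilibrium at $\theta$ is improved on by one at $\theta'$.*

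*(iii) If $\tau\le1/2$, every equilibrium is skeptical.*

The proposition carries Li's conclusion about reputation concerns over to every inconclusive signal. The next section shows that neither $1/2$ nor $2/3$ can be raised.

## 4 The Worst-Case Harm from Reputation Concerns

Fix $\tau$ and a design. Let $H(\tau)$ be the supremum of $L-L_0$ over all $\mu_0\in(0,1/2)$, $\theta>0$, and $F$, and over all corresponding equilibria and benchmark equilibria.

**Proposition 2.** *Under either design,*
$$H(\tau)=\begin{cases}0&\text{if }\tau\le\frac12,\\[2pt] 2-\dfrac1\tau&\text{if }\frac12<\tau\le\frac{\sqrt5-1}2,\\[6pt] 1&\text{if }\tau>\frac{\sqrt5-1}2.\end{cases}$$
*In each case, binary signals approach the supremum.*

To see where the thresholds come from, rescale the lobbyist's objective as
$$V(t):=\frac{c\,v_c(t)}{\tau}=c\,x(t)+t\,y(t)+\rho(c+t)\mathbf 1_{t\le1}.$$
Consider a binary signal with likelihood ratios $\ell<1<u$. The value $u$ has probability $q$ in state $B$ and $p=qu=1-(1-q)\ell$ in state $A$. Any $\ell,q\in(0,1)$ define such a signal. The lobbyist can persuade everyone (target $\ell$), everyone except unfavorably informed experts (target $1$), or only favorably informed experts (target $u$). The respective values are
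$$V(\ell)=(1+\rho)(c+\ell),\qquad V(1)=cp+q+\rho(1+c),\qquad V(u)=(1+c)p.\tag{3}$$

Suppose that the prior and the standard are both near zero, so that the benchmark loss is negligible. If $\ell$ is small and $q<1-\rho$, the lobbyist combines targets $1$ and $u$. In state $B$, the expert then errs with probability $q$. The low-ability politician can err almost as often without destroying the reputational appeal of $a$. This yields harm close to $1-\rho=2-1/\tau$.

The lobbyist may instead combine targets $\ell$ and $u$. Then the expert complies at least as often as the low-ability politician after *every* message. Refusals signal low ability however rare they are, so nothing limits the frequency of $a$. For small $c$ and $q$, this combination is optimal if
$$\rho<(1+\rho)\ell<1-\ell.$$
Such an $\ell$ exists exactly when $\rho^2+\rho<1$, that is, when $\tau>(\sqrt5-1)/2$. This explains the jump. The main work in the proof is to show that, up to this threshold, no richer signal, experiment, or prior produces harm above $2-1/\tau$.

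The next proposition shows that the harm cannot always be removed by selecting a better equilibrium.

**Proposition 3.**

*(i) Let $\tau>2/3$, and let the expert's signal be binary and match the state with probability $p$ in each state. If $p<1$ is close enough to $1$ and $\mu_0<1-p$, then under either design there is $\bar\theta>0$ such that the equilibrium $(c,\nu)$ is unique for $\theta\in[0,\bar\theta)$. On this interval, an increase in $\theta$ makes the experiment strictly less informative and strictly raises the loss.*

*(ii) Let $\tau\ge4/5$ and let the design be N. For every $\eta>0$, there are $\mu_0$, $\theta$, and a binary signal for which an equilibrium exists and every equilibrium has $L-L_0>1-\eta$.*

Thus, when more than two-thirds of politicians are experts, no accuracy short of perfection secures Li's conclusion for all priors.

## 5 Transparency of Decision Consequences

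With a perfectly informed expert and this lobbyist, Li's Proposition 4 ranks design N strictly above design T. With a fallible expert, the ranking of skeptical equilibria is the opposite.

**Proposition 4.** *Let $\tau\le2/3$ and $\theta(1-\tau)<1$. For every $F$, each skeptical equilibrium under N is strictly improved on by a skeptical equilibrium under T. Moreover, every skeptical equilibrium under T satisfies*
$$L\le2\mu_0[1-\theta(1-\tau)].$$

For $\tau\le1/2$, the word "skeptical" can be dropped by Proposition 1.

In a skeptical equilibrium, the low-ability politician refuses only when the lobbyist reveals $B$. A refusal in state $A$ therefore comes from an expert, and its reputation is $1$. With Li's expert, this observation is off the path and is assigned reputation $0$. He justifies that belief by adding a little noise to the lobbyist's information (his footnote 4). Adding noise to the expert's information selects the opposite belief.

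The difference does not vanish with the noise. As $\theta$ approaches $1/(1-\tau)$, the bound in Proposition 4 tends to zero uniformly in $F$. In Li's model under T, the standard is at most $(1+\theta)/(1+\theta\tau)<1/\tau$, so the loss $(1-\tau)\mu_0/c$ exceeds $\tau(1-\tau)\mu_0$ for every $\theta$.

## 6 Discussion

**Absence of a Lobbyist.** The guarantee for $\tau\le1/2$ is due to the lobbyist's response. Remove him, take a binary signal and $k<1/u$, and set $c=ku$. Only favorably informed experts take $a$, so both gaps are negative and (1) holds for some $\theta>0$. The loss is at least $(1-\mu_0)\tau q$, against at most $\mu_0$ without reputation concerns. Hence the harm can approach $\tau$, for any $\tau$.

**A Lobbyist Favored by the Prior.** The assumption $\mu_0<1/2$ cannot be dropped. Let $k>1$, which after relabeling is Li's lobbyist B. Take any $\tau$ and a binary signal with $\ell\in(1/k,1)$ and $q$ near $1$. At $\theta=0$, everyone takes $a$. At $c=k$, (3) shows that $V$ is maximized at $1$, so the uninformative experiment $\delta_1$ is optimal. Only unfavorably informed experts refuse, so both gaps are positive and (1) holds for some $\theta>0$. These experts refuse at odds $k\ell>1$, which strictly raises the loss.

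**Strong Concerns under Transparency.** If $\tau\le 2/3$ and $\theta(1-\tau)\ge1$, design T has no skeptical equilibrium, because $\Delta_A\ge1-\tau$ violates (R1). The limit of Proposition 4 survives as a Perfect Bayesian Equilibrium outside the refinement. With off-path reputations $r(b,A)=\tau+1/\theta$ and $r(a,B)=\tau$, the politician takes $a$ only when certain of $A$. The lobbyist then discloses the state, and no mistakes occur.

## 7 Conclusion

Against a known lobbyist who opposes the prior, reputation concerns are harmless for every inconclusive signal and in every equilibrium exactly when experts are not a majority. Once they are, the lobbyist may address them, and compliance can become a sign of ability. The worst-case harm first grows gradually and then jumps to its largest possible value. The benefit of hiding consequences is more fragile, since it depends on who is believed to make mistaken refusals. I have not treated a lobbyist with an unknown preference or a low-ability politician with a signal of her own.

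## Appendix A: Proofs

Throughout, $h_\omega$ and $w_\omega$ are the probabilities that the expert and the low-ability politician take $a$ in state $\omega$. Thus $P_\omega=\tau h_\omega+(1-\tau)w_\omega$. Under T, if $0<P_\omega<1$, Bayes' rule gives
$$\Delta_\omega=\frac{\tau-r(a,\omega)}{1-P_\omega}=\frac{r(b,\omega)-\tau}{P_\omega}=\frac{\tau(1-\tau)(w_\omega-h_\omega)}{P_\omega(1-P_\omega)}.\tag{4}$$
The same identities hold under N with unconditional probabilities.

### A.1 Proof of Lemma 1

(i) For $t\in(0,1]$,
$$v_c(t)-1\ge t\left[\frac{1-\tau}{c}-\tau(1-y(t))\right].$$
This is positive for small $t$, because $y(t)\to1$ as $t\to0$. For small $t$, $\delta_t$ is also feasible. Hence $\mathbf E_\nu[v_c]>1$. As $X\le1$, it follows that $\mathbf E_\nu[Y]>0$. Since $Y(t)>0$ implies $X(t)>0$, both $P_A$ and $P_B$ are positive.

(ii) For $t>1$, the inequalities $x(1)\ge x(t)$ and $y(1)\ge y(t)$ give
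$$V(t)-V(1)\le(t-1)y(t)-\rho(1+c).\tag{5}$$
Moving mass from $t$ to $1$ preserves (2), so the left side is nonnegative if $t$ is in the support. Finally, $(t-1)y(t)<1$ because $ty(t)\le x(t)\le1$.

(iii) The low-ability politician takes $a$ after every message that does not reveal $B$, and nobody takes $a$ after the others. Thus $w_\omega\ge h_\omega$. Part (i), (4), and (R3) give the claim. ∎

### A.2 Proof of Lemma 2

Here $\rho(1+c)\ge1$, so (5) gives $v_c(t)<v_c(1)$ for all $t>1$. On $[0,1]$, the functions $X$ and $Y$ are bounded and upper semicontinuous. So $M(c)$ is nonempty and compact, and it excludes $0$ by the proof of Lemma 1(i). Since $k<c$, every distribution on $[0,1]$ satisfies (2). This proves the first claim.

For $0<t<t'\le1$,
$$X(t')\ge X(t)\quad\Longrightarrow\quad Y(t')>Y(t),\tag{6}$$
because the premise forces $F([t,t'))=0$.

Let $t\in M(c)$ and $t'\in M(c')$. Adding the two optimality inequalities gives $[Y(t)-Y(t')](1/c-1/c')\ge0$. Hence $Y(t')\le Y(t)$, and optimality of $t'$ gives $X(t')\ge X(t)$. By (6), $t'\le t$. Moreover, $P_A$ weakly rises and $P_B$ strictly falls from $c$ to $c'$.

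A message with target $t$ induces odds $c/t$. So every nonzero posterior of the new experiment is at least as large as every posterior of the old one. Let $G$ be the distribution of the new posterior conditional on its being nonzero, and let $m'$ be its mean. Replace each old posterior $m$ by a draw from $G$ with probability $m/m'$, and by $0$ otherwise. This mean-preserving spread produces the new distribution of posteriors, which proves Blackwell dominance. ∎

The same reasoning ranks experiments at a fixed standard. Let $t_0=\min M(c)$. By (6), any other $t\in M(c)$ has $X(t)<X(t_0)$, and hence $Y(t)>Y(t_0)$. The spread above applies to $\delta_{t_0}$, and the distribution of posteriors is affine in $\nu$. This gives:

**Fact A.** *Under the assumptions of Lemma 2, let $\nu\ne\delta_{t_0}$ be optimal at $c$. Then $(1-\beta)\nu+\beta\delta_{t_0}$ is optimal at $c$ and strictly improves on $\nu$ for every $\beta\in(0,1]$.*

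### A.3 Proof of Proposition 1

For $c\ge1$ and $\nu$ optimal at $c$, define
$$\Psi(c,\nu):=1-\theta\Delta_A-\frac{1+\theta\Delta_B}{c}.$$
The gaps are nonnegative by Lemmas 1 and 2, so the skeptical equilibria are exactly the zeros of $\Psi$. Let bars denote expectations under $\nu$. Since $w_A=1$, $w_B=k\bar t/c$, and $P_B\le k<1$,
$$r(a,A)=1-\frac{1-\tau}{\bar X},\qquad r(a,B)=1-\frac{(1-\tau)\bar t}{\bar Y},\qquad r(a)=1-\frac{(1-\tau)(c+\bar t)}{c\bar X+\bar Y}.\tag{7}$$
Also $r(b,A)=1$, by Bayes' rule or (R3). Thus $\Delta_A=(1-\tau)/\bar X$ under T. The other gaps are given by the first identity in (4).

**STEP 1:** *If $c'>c$, then $\Psi(c',\nu')>\Psi(c,\nu)$ for all optimal $\nu$ and $\nu'$.*

By Lemma 2, every target of $\nu'$ is at most every target of $\nu$. Hence $\bar X$ weakly rises. So does $\bar Y/\bar t$, which is a weighted average of the nonincreasing function $Y(t)/t$. Likewise, $(c\bar X+\bar Y)/(c+\bar t)$ is a weighted average of
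$$\frac{c}{c+t}X(t)+\frac{t}{c+t}\cdot\frac{Y(t)}t.$$
Because $X(t)\ge Y(t)/t$, this expression is nondecreasing in $c$ and nonincreasing in $t$.

All reputations in (7) therefore weakly rise. Both $P_B$ and $P=\mu_0\max v_c$ fall. So the gaps weakly fall, and $\Psi$ strictly rises.

**STEP 2:** *Let $\theta$ be admissible. If $\Psi(c,\nu)<0$, some skeptical equilibrium strictly improves on $(c,\nu)$.*

Let $\Gamma(c)$ be the set of vectors $(\bar X,\bar Y,\bar t)$ of optimal experiments. It is the convex hull of $\{(X(t),Y(t),t):t\in M(c)\}$.

Suppose that $c_n\to c$, $t_n\in M(c_n)$, and $t_n\to t$. Since $\max v_c$ is continuous in $c$, we have $X(t_n)+Y(t_n)/c\to\max v_c$. Upper semicontinuity then forces $t\in M(c)$, $X(t_n)\to X(t)$, and $Y(t_n)\to Y(t)$. By Carathéodory's theorem, $\Gamma$ has a closed graph and compact convex values in $[0,1]^3$. By (7), $\Psi$ is continuous on this graph. Its values at each $c$ thus form a compact interval that is upper hemicontinuous in $c$, so the intermediate value theorem applies.

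As $c\to\infty$, we have $\bar X\ge1-1/c\to1$. So $\Psi\to1-\theta(1-\tau)>0$ under T. Under N, $r(a)\to\tau$ and $P\to\mu_0$, so $\Psi\to1$.

Now let $t_0=\min M(c)$. If $\Psi(c,\delta_{t_0})\ge0$, some mixture in Fact A is a zero of $\Psi$, and we are done.

Otherwise, let $c_n\downarrow c$ and $t_n\in M(c_n)$. Each $t_n$ is at most $t_0$, and every limit point lies in $M(c)$, so $t_n\to t_0$. Hence $\Psi(c_n,\delta_{t_n})<0$ for large $n$. Then $\Psi$ has a zero at a standard above $c$, and Lemma 2 gives the strict improvement.

**STEP 3:** *Proof of parts (i)–(iii).*

Step 1 shows that the skeptical standard is unique. If it exceeds $1$, Lemma 2 gives the comparison in (i). If it equals $1$, the gaps vanish. This is possible only under N with $r(a)=\tau$, which requires $X=1$ on the support of $\nu$. By (6), $\nu$ is then the point mass at $\min M(1)$, and Fact A gives the comparison.

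For (ii), note that $\Psi(1,\nu)\le0$ and that $\Psi$ is nonincreasing in $\theta$. A pair with $\Psi=0$ is an equilibrium, and a pair with $\Psi<0$ is improved on by one, by Step 2. Both claims follow.

For (iii), $\rho\ge1$, so Lemma 1(ii) excludes targets above $1$ at every $c>0$. By Lemma 1(iii) and (1), $c\ge1$. ∎

### A.4 Proof of Proposition 2

For $\tau\le1/2$, Proposition 1 gives $H\le0$. Equilibria exist for small $\theta$ and satisfy $L-L_0\ge-\mu_0$, so letting $\mu_0\to0$ gives $H=0$. Clearly $H\le1$ for all $\tau$. From now on, $\tau>1/2$ and
$$\varepsilon:=1-\rho=2-1/\tau.$$
Steps 1–3 prove the upper bound in the middle range. Steps 4 and 5 give the examples.

In Steps 1–3, assume $\tau^2+\tau\le1$. This is equivalent to each of
$$\tau\le\rho,\qquad \varepsilon\le1-\tau=\tau\rho.\tag{8}$$
By Proposition 1, it suffices to consider an equilibrium with $c<1$. By Lemma 1(iii), it uses a target above $1$. Let $t_2$ be the smallest such target, and put $y_2:=y(t_2)$ and $z:=1-x(t_2)$. Lemma 1(ii) gives $1\ge x(t_2)\ge t_2y_2\ge y_2+\rho$. Hence
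$$0<y_2\le\varepsilon,\qquad z\le\varepsilon,\qquad t_2-1\ge\rho,\qquad \frac1{t_2}\le\frac{y_2}{y_2+\rho}\le\varepsilon.\tag{9}$$
Computing the state-$B$ probabilities of targets on either side of $1$ gives
$$w_B\le\frac kc\,w_A,\qquad \frac kc\,t_2(1-w_A)\le1-w_B.\tag{10}$$
Together, these imply
$$t_2\,w_B(1-w_A)\le w_A(1-w_B),\quad\text{and hence}\quad w_B\le w_A.\tag{11}$$

If all targets exceed $1$, then $w_B=0$ and $P_B\le h_B\le y_2\le\varepsilon$, and we go directly to Step 3. Otherwise, let $t_1\le1$ be the smallest target, and put
$$d:=y(t_1)-y_2\in[0,1),\qquad \kappa:=\rho-\tau dz.$$
By (8), $(1+\tau)\varepsilon\le(1+\tau)\tau\rho\le\rho$. Thus $\kappa\ge\rho-\tau\varepsilon\ge\varepsilon$.

**STEP 1:** *The lobbyist's optimality implies*
$$y_2+c\kappa\le\varepsilon(1-d).\tag{12}$$

Let $\alpha:=[V(t_2)-V(t_1)]/(t_2-t_1)$. The lobbyist can move mass from $t_2$ to $t_1$, so $\alpha\ge0$. He can also move mass from $t_1$ and $t_2$ to $1$ while preserving the mean. Therefore
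$$V(t_2)-\alpha(t_2-1)=V(t_1)+\alpha(1-t_1)\ge V(1)\ge c\,x(t_2)+y_2+\rho(1+c).$$
Comparing the first expression with the last gives
$$t_2y_2\ge y_2+\rho(1+c)+\alpha(t_2-1).$$
Comparing the second with the last, and using $y(t_1)\le1$ and $x(t_1)-x(t_2)\le z$, gives $(1+\rho)t_1\ge\rho-\alpha-cz$. Since $1/(1+\rho)=\tau$, (8) yields
$$t_1\ge\varepsilon-\tau\alpha-\tau cz.$$
Because $F$ has mean one, $1\ge t_2y_2+t_1d$. Substituting the last two displays,
$$1\ge y_2+\rho+\varepsilon d+c\kappa+\alpha(t_2-1-\tau d).$$
The last term is nonnegative, as $t_2-1\ge\rho\ge\tau$. This proves (12).

**STEP 2:** *$P_B\le\varepsilon$ and $h_B\le\varepsilon$.*

In state $B$, the expert takes $a$ with probability at most $y_2+d$ after targets up to $1$, and at most $y_2$ after other messages. With (12),
$$h_B\le y_2+d\,w_B\le(1-d)\varepsilon+d\,w_B-c\kappa.\tag{13}$$
In particular, $h_B\le\max\{\varepsilon,w_B\}$, so $h_B>\varepsilon$ would imply $P_B>\varepsilon$. It thus suffices to rule out the latter.

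Suppose $P_B>\varepsilon$. Then (13) forces $w_B>\varepsilon$, and
$$D:=w_B-h_B\ge(1-d)(w_B-\varepsilon)+c\kappa>c\varepsilon.\tag{14}$$
Both actions occur in both states, because the low-ability politician complies after $t_1$ and refuses after $t_2$, and $w_B>0$.

*Design N.* Since $c<1$, we have $\Delta<0$. So the expert takes $a$ more often overall, which means $k(h_A-w_A)>D$. But (9) and (10) give
$$k(h_A-w_A)\le k(1-w_A)\le c/t_2\le c\varepsilon,$$
contradicting (14).

*Design T.* Since $c<1$, (1) requires $\Delta_B<-c\Delta_A$. I show the opposite inequality.

By (11), (9), (12), and $w_B>\varepsilon$,
$$\frac{1-w_A}{w_A}\le\frac{1}{t_2}\cdot\frac{1-w_B}{w_B}\le\frac{y_2}{\rho}\cdot\frac{\rho}{\varepsilon}\le1-d.$$
So $w_A\ge1/(2-d)\ge d$. Using $(1-\rho)(1-d)\ge0$,
$$r(a,A)=\frac{h_A}{h_A+\rho w_A}\le\frac1{1+\rho d}\le\frac1{\rho+d}.$$
In state $A$, the expert refuses with probability at least $z$ after each target above $1$. Hence $1-h_A\ge z(1-w_A)$, and $r(b,A)\ge z/(z+\rho)\ge z$ by (9). Combining these bounds with (8),
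$$-\tau(\rho+d)\Delta_A\le\tau-\tau dz\le\kappa.\tag{15}$$

Next, substitute $w_B=P_B+\tau D$ into (14). Note that $1-\tau(1-d)=\tau(\rho+d)$, and that $1-d\ge c\kappa/\varepsilon$ by (12). Then
$$\tau(\rho+d)D\ge(1-d)(P_B-\varepsilon)+c\kappa\ge c\kappa\,\frac{P_B}{\varepsilon}.$$
By (4),
$$\tau(\rho+d)\Delta_B\ge c\kappa\,\frac{\tau(1-\tau)}{\varepsilon(1-P_B)}\ge c\kappa\,\frac{\tau(1-\tau)}{\varepsilon(1-\varepsilon)}\ge c\kappa,$$
where the last inequality uses $\varepsilon\le1-\tau<1/2$. With (15), this gives $\Delta_B\ge-c\Delta_A$, a contradiction.

**STEP 3:** *$L-L_0\le\varepsilon$.*

Apply Lemma 1(ii) to the largest target. It shows that $x\ge\rho$ at $1$ and on the whole support of $\nu$. Thus $h_A\ge\rho$ and
$$1-P_A\le\tau\varepsilon+(1-\tau)(1-w_A).$$
Any outcome has loss $P+\mu_0(1-2P_A)\ge P-\mu_0$. In the benchmark, the lobbyist can choose $\delta_1$, so
$$L_0\ge\mu_0[v_1(1)-1]\ge\mu_0[\tau\rho+2(1-\tau)-1]=\mu_0(1-\tau-\tau\varepsilon).$$
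Consequently,
$$L-L_0\le\mu_0[2\tau\varepsilon-(1-\tau)w_A]+(1-\mu_0)P_B.$$
By (11) and $h_B\le\varepsilon$, we have $(1-\tau)w_A\ge(1-\tau)w_B\ge P_B-\tau\varepsilon$. The bracket is therefore at most $3\tau\varepsilon-P_B\le2\varepsilon-P_B$. Since $\mu_0<1/2$ and $P_B\le\varepsilon$,
$$L-L_0\le2\mu_0\varepsilon+(1-2\mu_0)P_B\le\varepsilon.$$

**STEP 4:** *A recipe for equilibria with binary signals.*

Now drop assumption (8). For a binary signal, $V$ is affine on $[0,\ell]$, $(\ell,1]$, and $(1,u]$, with slopes at least $q$, and is zero beyond $u$. Suppose that a line with slope in $(0,q)$ meets $V$ at $u$ and at some $t_*\in\{\ell,1\}$, and lies strictly above $V$ at the other point of $\{\ell,1\}$. Then it lies strictly above $V$ everywhere except at $t_*$ and $u$. Hence a distribution on $\{t_*,u\}$ that satisfies (2) with equality is the unique optimal experiment.

Given $w\in(0,1)$, choose the prior and the experiment by
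$$k=c\left(\frac w{t_*}+\frac{1-w}u\right),\qquad \nu(t_*)=\frac{cw}{kt_*},\qquad\nu(u)=\frac{c(1-w)}{ku}.$$
Then (2) binds and $w_B=w$. If $c<1$ and $h_\omega>w_\omega$ in both states, all outcomes are on the path, and (4) makes both gaps negative under either design. So
$$\theta=\frac{c-1}{c\Delta_A+\Delta_B}>0$$
makes $(c,\nu)$ an equilibrium. Its harm satisfies
$$L-L_0\ge(1-\mu_0)w-\mu_0.\tag{16}$$

**STEP 5:** *The lower bounds.*

Let $\tau>1/2$. Fix $0<w<q<\varepsilon$, take $t_*=1$, and let $\ell=c\to0$. By (3),
$$V(\ell)\to0,\qquad V(1)\to q+\rho,\qquad V(u)\to1,\qquad u\to1/q.$$
The line meeting $V$ at $1$ and $u$ has limiting slope $q(\varepsilon-q)/(1-q)\in(0,q)$ and limiting value above $\rho$ at $\ell$. Also, $h_B=q>w$ and $h_A=p\to1$, while $w_A\to w/[w+(1-w)q]<1$. So Step 4 applies for small $c$, with $\mu_0\to0$. By (16), $H\ge w$ for every $w<\varepsilon$.

Let $\tau>(\sqrt5-1)/2$, so that $\rho^2+\rho<1$. Fix $\ell$ with $\rho/(1+\rho)<\ell<1/(2+\rho)$, and take $t_*=\ell$. For small $c$ and $q$, (3) gives $V(1)<V(\ell)<V(u)$. The line meeting $V$ at $\ell$ and $u$ has positive slope, so it lies above $V$ at $1$. Its slope is below $q$, because
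$$q(u-\ell)-[V(u)-V(\ell)]=V(\ell)-cp-q\ell>0.\tag{17}$$
Everyone complies after target $\ell$, and only favorably informed experts comply after target $u$. So $h_\omega>w_\omega$ in both states for every $w\in(0,1)$. Letting $c\to0$ and then $w\to1$ in (16) gives $H=1$. ∎

### A.5 Proof of Proposition 3

(i) Here $q=1-p$ and $u=1/\ell=p/(1-p)$. At $c=1$, (3) gives
$$V(\ell)=\frac{1+\rho}p,\qquad V(1)=1+2\rho,\qquad V(u)=2p.$$
Since $\rho<1/2$, the last is strictly the largest for $p$ near $1$. Also, $\mu_0<1-p$ means $ku<1$. Hence $\delta_u$ is the unique optimal experiment for all $c$ near $1$. Gaps lie in $[-1,1]$, so every equilibrium has $c$ near $1$ when $\theta$ is small.

Under $\delta_u$, only experts take $a$, with $P_A=\tau p$ and $P_B=\tau pk/c$. By (4), the gaps are negative and smooth in $c$. The implicit function theorem applied to (1) at $(c,\theta)=(1,0)$ gives a locally unique solution $c(\theta)$, with $c'(0)=\Delta_A+\Delta_B<0$. So $c$ strictly decreases in $\theta$ near $0$.

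The favorable message is sent surely in $A$ and with probability $ku/c$ in $B$. The experiment therefore becomes strictly less informative, and $L=\mu_0(1-\tau p+\tau p/c)$ strictly increases.

(ii) Assume $\eta<1$. Here $\rho\le1/4$. Take $\ell=2/9$ and $q=1/50$, so that $p>7/9$. By (3),
$$V(\ell)-V(1)\ge\frac{2-7\rho}9-q>0\quad\text{for all }c,$$
$$V(u)-V(\ell)\ge2p-\frac{11(1+\rho)}9>0\quad\text{for }c\le1.$$
Define
$$\gamma(g):=\frac{\tau(1-\tau)g}{1-\tau g},\qquad\theta:=\frac{1-\eta/2}{\gamma(q)}.$$
Then $\theta(1-\tau)>1$. Take $k<1/u$.

In any equilibrium, $b$ is on the path. Otherwise (R3) would give $c>1>k$, and the posterior odds could not always reach $c$. By the first inequality above, targets in $(\ell,1]$ are never used. After every other message, the expert complies at least as often as the low-ability politician. Hence $\Delta\le0$ and $c\le1$.

If $c\le k\ell$, the lobbyist obtains $a$ with certainty, so $b$ is off the path. If $c\ge ku$, he chooses $\delta_u$, so $r(a)=1$ and $\Delta\le-(1-\tau)$, violating (R1). Thus $c\in(k\ell,ku)$.

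For each such $c$, Step 4 of A.4 and (17) show that the unique optimal experiment is supported on $\{\ell,u\}$ and makes (2) bind. All refusals follow target $u$, after which the expert complies with probability $g=(1+c)p/(c+u)$. Hence $\tau-r(b)=\gamma(g)$, and (4) gives $\Delta=-\gamma(g)/P$. Condition (1) becomes
$$P=\theta\,\gamma(g)\,\frac{1+c}{1-c}.$$
As $k\to0$, we have $g\to q$, and the right side tends to $1-\eta/2$, uniformly on $(k\ell,ku)$. The left side is continuous in $c$, with limit $1$ at the lower end and $\tau g$ at the upper end. So for small $k$ a solution exists, and every solution has $P$ arbitrarily close to $1-\eta/2$. Each solution is an equilibrium because $\Delta<0$. Finally, $L-L_0\ge P-2\mu_0>1-\eta$ for small $k$. ∎

### A.6 Proof of Proposition 4

Let $(c,\nu)$ be a skeptical equilibrium under N, and compute the reputations that the same behavior generates under T. Put $m:=c/(1+c)$. A politician takes $a$ exactly when her posterior is at least $m$, so
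$$\mathbf P(A\mid a)\ge m>\mathbf P(A\mid b).$$

Since $Y(t)/t$ is nonincreasing and at most $X(t)$, Chebyshev's covariance inequality gives
$$\bar Y\le\bar t\;\mathbf E_\nu[Y(t)/t]\le\bar t\,\bar X.$$
By (7), $r(a,A)\ge r(a,B)$. Also, $r(b,A)=1>r(b,B)$, because $w_B<1$. Each reputation under N is the average of the two corresponding reputations under T, weighted by the probabilities of the states given the action. Therefore
$$r(a)\ge m\,r(a,A)+(1-m)\,r(a,B),\qquad r(b)<m\,r(b,A)+(1-m)\,r(b,B).$$
Subtracting gives $(1+c)\Delta<c\Delta_A+\Delta_B$. As $\Psi(c,\nu)=0$ under N, it follows that $\Psi(c,\nu)<0$ under T. Step 2 of A.3 yields a skeptical equilibrium under T that strictly improves on $(c,\nu)$.

In any skeptical equilibrium under T, we have $\Delta_A\ge1-\tau$ and $\Delta_B\ge0$, so $1/c\le1-\theta(1-\tau)$. Since $\bar X+\bar Y/c\ge1$ and $\bar Y\le1$,
$$L=\mu_0\left(1-\bar X+\frac{\bar Y}c\right)\le\frac{2\mu_0}c\le2\mu_0[1-\theta(1-\tau)].\qquad∎$$
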